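# The Price of Pruning in Extensive-Form Double Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Double oracle methods solve a two-player zero-sum extensive-form game with $N$ sequences after at most $N$ expansions, but the restricted game may grow as large as the original one. We ask whether deleting strategies can prevent this. For exact best responses with adversarial tie-breaking, it cannot be done efficiently. For every $\delta\in(0,1)$ there are games with a pure equilibrium in which every double oracle method that keeps at most $N^{1-\delta}$ strategies needs $2^{N^{c}}$ iterations, where $c=\Omega(\delta^3)$. The bound holds for every restricted-game solver, best-response frequency and deletion rule, provided that new actions come only from the oracle. The situation changes if the oracle is also optimal at the information sets that its own strategy avoids. With such counterfactual best responses, a randomized regret-minimizing method reaches an $\epsilon$-Nash equilibrium with $\mathrm{poly}(W,\log N,1/\epsilon)$ stored strategies in $(|A|\cdot\mathrm{poly}(W,\log|A|,1/\epsilon))^H$ iterations. Here $W$ is the size of a reduced pure strategy, $|A|$ is the number of actions per information set and $H$ is the number of moves per player.

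## 1. Introduction

The Double Oracle (DO) algorithm (McMahan et al., 2003) keeps a population of strategies, solves the restricted game that they span, and adds best responses to the solution. Its extensive-form versions (Bošanský et al., 2014; McAleer et al., 2021) recombine the population's actions at every information set. Tang et al. (2023) place these methods in the Regret-Minimizing Double Oracle (RMDO) framework and study how often best responses should be computed.

These methods have two attractions: the number of expansions is polynomial, and the restricted games are expected to be small. The first is a theorem, proved by observing that each expansion adds an action that is never removed. The second can fail even when the equilibrium is pure, because obsolete actions accumulate. The natural remedy is to prune the population, but pruning destroys the counting argument. Can some deletion rule provide both attractions?

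We prove that no rule can do so for all exact best-response oracles. A population of size $\mathcal O(N)$ gives at most $N$ iterations, however ties are broken. With a population of size $N^{1-\delta}$, a suitable tie-breaking rule keeps every profile of the restricted game maximally exploitable for exponentially many iterations. This rule depends on the current population. If the oracle must instead return the first best response in a fixed list, an exponential bound still holds for populations of $N^{1/4}$ oracle answers.

We then identify an oracle under which pruning works. A counterfactual best response is optimal at every information set, including those that it does not reach. Using it, we propose Multi-Period Double Oracle (MPDO), which refreshes its actions with a different period at each depth and keeps only random samples of its past. MPDO tolerates arbitrary tie-breaking, and its iteration count is polynomial for games of bounded depth. On our hard games the count is quasi-polynomial, so the two oracles are separated.

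## 2. Preliminaries

### 2.1 Two-Player Zero-Sum Extensive-Form Games

We consider finite extensive-form games (**EFGs**) with perfect recall and payoffs $v_1\in[0,1]$, $v_2=1-v_1$. An information set (**infoset**) $s$ has action set $A(s)$, and $|A|=\max_s|A(s)|\ge2$. A **sequence** is a pair $(s,a)$ with $a\in A(s)$, and $N$ is the total number of sequences. The **depth** of $s$ is one plus the number of earlier moves by its owner. The largest depth is $H$.

A **pure strategy** chooses an action at each infoset of its player. It **reaches** $s$ if it takes all of that player's actions leading to $s$. Its **reduced strategy** retains only the choices at reached infosets. The **width** $W$ is the largest number of infosets reached by a pure strategy. Thus $H\le W$, and each player has at most $(N+1)^W$ reduced strategies. We identify behavioral strategies with the equivalent mixtures.

The **exploitability** of a profile $\pi$ is
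$$e(\pi)=\max_{\pi_1'}v_1(\pi_1',\pi_2)+\max_{\pi_2'}v_2(\pi_2',\pi_1)-1\in[0,1].$$
The profile is an **$\epsilon$-Nash equilibrium (NE)** if $e(\pi)\le\epsilon$.

### 2.2 Best Responses

An ordinary **best response (BR)** is a pure strategy maximizing $v_i(\cdot,\pi_{-i})$. This is the definition used by Tang et al. (2023).

Fix a sequence $(s,a)$ of player $i$ and a reduced plan for the infosets that follow it. For an opposing pure strategy $y$, let $\varphi(y)\in[0,1]$ be the chance-weighted sum of $v_i$ over the terminal histories that follow $(s,a)$ and agree with both the plan and $y$. Extend $\varphi$ linearly to weighted sums $Y$ of opposing strategies. Let $Q_Y(s,a)$ be the maximum of $\varphi(Y)$ over plans, and put
$$V_Y(s)=\max_aQ_Y(s,a),\qquad V_Y(\varnothing)=\max_{\pi_i}v_i(\pi_i,Y).$$
A **counterfactual best response** to $Y$ is a pure strategy that maximizes $Q_Y(s,\cdot)$ at every $s$ (cf. Burch et al., 2014).

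### 2.3 Double Oracle Methods

The **restricted game** of a population allows, at each infoset, the actions that its members take there. If restricted games are solved exactly and nothing is deleted, every non-final iteration adds a sequence, so at most $N$ iterations occur (Bošanský et al., 2014; McAleer et al., 2021). The analyses of RMDO (Tang et al., 2023; 2024) also rely on growing populations. Bounded populations appear in the Nash memory of Ficici and Pollack (2003) and in the fixed-size window of Liu et al. (2026).

The closest lower bound is due to Zhang and Sandholm (2024). They show that normal-form DO can take exponentially many iterations in EFGs, also under adversarial tie-breaking. Their bound does not apply to methods that recombine actions, and one of their hard families is solved quickly by changing the restricted-game solver (arXiv:2612.39194). Our bound allows recombination and every solver. For online learning with $n$ experts, Hazan and Koren (2016) study running time with a BR oracle, and Peng and Rubinstein (2023) study memory without one. The lower bounds in both works are polynomial in $n$.

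## 3. Pruned Double Oracle

Algorithm 1 describes the methods covered by our lower bound. Its choices may be randomized and may use unlimited computation and full knowledge of the game. One iteration is one oracle call per player, and work inside restricted games is free. It therefore includes RMDO with any frequency function and any deletion rule.

> **Algorithm 1: Pruned Double Oracle with capacity $m$**
>
> Input: a population $\Pi_1$ with one pure strategy per player.
>
> For $t=1,2,\dots$:
> 1. Construct the restricted game $\mathbf G_t$ of $\Pi_t$.
> 2. Choose a profile of $\mathbf G_t$. Either output it, or obtain a BR to it for each player.
> 3. Form $\Pi_{t+1}$ from members of $\Pi_t$, the two answers, and reduced strategies of $\mathbf G_t$. Keep at most $m$ strategies in total and at least one per player.

### 3.1 The Hard Game

Take integers $R\ge10$, $n\ge1$ and $B\ge2^R$, and set
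$$d=2^n,\qquad L=R^2n,\qquad D=B^{Rn}.$$
The game $\Gamma(R,n,B)$ begins with $L$ rounds. In each round both players privately choose one of $B$ symbols, and they are told whether the symbols **match**. They then simultaneously announce digits in $\{0,\dots,D-1\}$, and the larger digit wins. Every move may be replaced by **resigning**, which ends and loses the game. A win pays $1$. Equal digits and simultaneous resignations pay $1/2$.

Never resigning and announcing $D-1$ is a pure equilibrium. The symbols do not affect payoffs, much like the duplicated actions in Dummy Leduc Poker. A player has $(2B)^r$ infosets after $r$ rounds, of which a pure strategy reaches at most $2^r$. Since $B^L=D^R$ and $d^{R^2}=2^L\le D$,
$$W=2^{L+1}-1<2D,\qquad D^{R+1}\le N\le4D^{R+2}\le D^{R+3}.\tag{1}$$

The oracle will use the symbols to compare two long numbers. Write $t\in\{0,\dots,D^d-1\}$ in base $D$, with digit positions $0,\dots,d-1$ starting from the most significant. Give each digit prefix a **name**, which is a string of $L$ symbols. Let $\lambda(l)$ be the largest power of two dividing $l$.

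The **counter strategy** $z_t$ maintains an integer interval $[l,r)$, initially $[0,d)$, and a count of matches. It plays as follows.

- In round $k$, it plays symbol $k$ of the name of the length-$l$ prefix of $t$.
- When the count reaches $R$, it resets the count and replaces the interval by its right half. A singleton interval stays unchanged.
- After a mismatch, it resets the count and, if $l>0$, moves to $[l-\lambda(l),l)$.
- After round $L$, it announces digit $l$ of $t$.

It resigns at all infosets that it does not reach. Two counter strategies observe the same matches, so they always hold the same interval. Together they search for the first digit at which their numbers differ.

This search follows the communication protocol for comparing numbers (Nisan, 1993), which uses noisy binary search (Feige et al., 1994). Our variant is arranged so that a failure requires almost every round to be a false match. This is what brings the capacity in Theorem 3.4 close to $N$.

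**Lemma 3.1.** *Let $\tau<t$ have a longest common prefix of length $j$. Fix the names of all prefixes of $\tau$, and draw the names of the prefixes of $t$ longer than $j$ independently and uniformly. With probability at least $1-\rho$, where $\rho=D^{4-R}$, the search between $z_t$ and $z_\tau$ ends at $\{j\}$. In that case $z_t$ wins.*

The next lemma shows that recombination offers no defense.

**Lemma 3.2.** *Let $z$ be a pure strategy that resigns only at unreached infosets and wins against each pure strategy in a set $\mathcal Y$. Suppose every non-resigning action of $y$ is taken by some member of $\mathcal Y$ at an infoset which that member reaches. Then $z$ wins against $y$.*

The proofs are in Appendices A.1 and A.2.

### 3.2 Lower Bounds

The error $\rho$ is only polynomially small, so a union bound does not cover an exponentially long run. We therefore choose names online, to avoid errors against the strategies that are still remembered. Reusing labels in this way recalls bounded time-stamps (Israeli and Li, 1993).

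**Lemma 3.3.** *Suppose sets $O_0=\emptyset,O_1,O_2,\dots$ are revealed adaptively, with $O_{t+1}\subseteq O_t\cup\{t\}$ and $|O_t|\le\mu$, where $d\mu\rho<1$. The names can be chosen online so that, for every $t<D^d$, the strategy $z_t$ is determined once $O_t$ is revealed and wins against $z_\tau$ for all $\tau\in O_t$.*

**Theorem 3.4.** *Let $\delta\in(0,1)$, $R=\lceil9/\delta\rceil$, $n\ge1$ and $B\ge2^R$. The game $\Gamma(R,n,B)$ has a pure NE and width $W\le N^\delta$. There are an initial population and an exact BR oracle, whose answers depend only on the current population, with the following property. In every run of Algorithm 1 with capacity $m\le N^{1-\delta}$, every profile of $\mathbf G_t$ has exploitability $1$ for all $t<D^d$. Moreover,*
$$D^d\ge N^{(W/2)^{1/R^2}/(R+3)}.$$
*For $B=2^R$ we have $D^d\ge2^{N^c}$, where $c=1/(R^2(R+3))=\Omega(\delta^3)$.*

The proofs are in Appendices A.3 and A.4. The capacity exponent cannot be raised to one, because $\mathcal O(N)$ strategies suffice to avoid pruning altogether. Appendix B adapts the game to the usual initialization by a BR to uniform play.

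The oracle in Theorem 3.4 sees the population. At a smaller capacity, it need only see the query. The method may then even keep an archive of all discarded answers.

**Theorem 3.5.** *There is an infinite family of EFGs with a pure NE, each with an initial population and a fixed list of all pure strategies, for which the following holds. Suppose the oracle returns the first BR in the list. Suppose each $\Pi_t$ consists of at most $N^{1/4}$ strategies, chosen freely from the initial strategies and all previous answers. Then every profile of $\mathbf G_t$ has exploitability $1$ for the first $2^{N^{\Omega(1)}}$ iterations.*

The proof is in Appendix A.5.

## 4. An Efficient Scheme of Pruning

The oracles above reveal nothing at unreached infosets. We now show that optimal answers at those infosets make small populations sufficient.

### 4.1 Multi-Period Double Oracle

MPDO responds to the opponent's cumulative play, as do the methods of Hazan and Koren (2016) and Wang et al. (2026). It represents that play by samples (Althöfer, 1994) that remain accurate under adaptivity (Ben-Eliezer and Yogev, 2020). It keeps candidates on dyadic time scales, an idea also used by Hazan and Koren (2016) and Peng and Rubinstein (2023). The key step is to give sampled past answers a bonus proportional to their time scale. Few forgotten answers can then overtake the sampled ones.

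Let $\eta$ be a power of $1/2$. Let $\kappa$ and $\bar A$ be the least powers of two with $\kappa\ge\eta^{-2}\ln(2|A|)$ and $\bar A\ge|A|$. Put
$$g=\kappa\bar A/\eta,\qquad T=g^H=2^J,\qquad u_h=g^{H-h},\qquad p_h=\kappa u_h.$$
Choose the largest $\eta$ for which $46\eta WJ\le\epsilon$. Since $J=\mathcal O(H\log(|A|/\eta))$, we have $1/\eta=\mathcal O\big(\frac{WH}{\epsilon}\log\frac{WH|A|}{\epsilon}\big)$. For a sufficiently large absolute constant $C$, set
$$\Lambda=W\ln(N+1)+2,\qquad M=\lceil8(\Lambda+J)/\eta^2\rceil,\qquad K=\lceil CJM\Lambda/\eta\rceil.$$

At depth $h$, time is divided into **steps** of length $u_h$, **periods** of length $p_h$ and **epochs** of length $u_{h-1}$. A **block** is a time interval $(k2^j,(k+1)2^j]$. Let $\mathcal B(t)$ be the partition of $\{1,\dots,t\}$ into blocks given by the binary expansion of $t$.

We describe one player, whose strategy at time $t$ is $\pi_t$ and whose oracle answer is $\beta_t$. The opponent's strategy is $y_t$. Each block $I$ stores two samples, using fresh coins in each iteration $t\in I$.

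- **History.** Make $K$ independent trials with success probability $1/|I|$. For each success, store a reduced strategy drawn from $y_t$. Let $\hat Y_I$ be $|I|/K$ times the sum of the stored strategies.
- **Guards.** If $p_h\le|I|<u_{h-1}$ and $p_h$ divides $t$, make $K$ independent trials with success probability $p_h/|I|$. If any succeeds, store $\beta_t$ as a guard of $I$.

> **Algorithm 2: Multi-Period Double Oracle** (run for both players)
>
> Input: a pure strategy $\beta_0$. Set $\pi_1=\beta_0$, $Y_0=0$, $P(s)=\{\beta_0(s)\}$ and $b\equiv0$.
>
> For $t=1,\dots,T$:
> 1. Set $Y_t=y_t+\sum_{I\in\mathcal B(t-1)}\hat Y_I$. Obtain a counterfactual BR $\beta_t$ to its normalization.
> 2. Update the samples of the blocks containing $t$.
> 3. At each infoset $s$ of depth $h$ with $p_h\mid t$, reset $P(s)$. It consists of $\beta_t(s)$ and the actions at $s$ of the guards of blocks $I\in\mathcal B(t)$ with $|I|<u_{h-1}$. Set $b(s,a)=6\eta|I|$ for the longest such $I$ with a guard playing $a$, or $0$ if there is none.
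> 4. At each infoset $s$ of depth $h$ with $u_h\mid t$, set $\pi_{t+1}(a|s)\propto\exp\big(\eta[Q_{Y_t}(s,a)+b(s,a)]/u_h\big)$ on $P(s)$. Elsewhere keep $\pi_t$.
> 5. For each $h$, retain the answer from the latest multiple of $p_h$. Retain the samples of blocks that lie in $\mathcal B(t)$ or contain $t+1$. Delete all other strategies.
>
> Output the two normalized histories $Y_T$.

The value $Q_{Y_t}(s,a)$ is obtained by evaluating $a$ followed by $\beta_t$. MPDO is an instance of Algorithm 1.

### 4.2 Convergence and Population Size

Call a period ending at time $t$ **bad** for $s$ if
$$V_{Y_t}(s)>\max_{a\in P(s)}\big[Q_{Y_t}(s,a)+b(s,a)\big],$$
where $P$ and $b$ are those used during the period. The **tests** are the functions $\varphi$ of Section 2.2, the functions $v_i(z,\cdot)$ for pure $z$, and the total weight. There are at most $e^\Lambda$ tests. Let $\|Y\|$ be the largest absolute value of a test on $Y$. Both $Q_Y$ and $V_Y$ are $1$-Lipschitz in this seminorm.

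**Lemma 4.1.** *With probability at least $0.99$, the following hold for both players.*

1. *Each block $I$ stores at most $4K$ strategies, and $\|\hat Y_I-\sum_{t\in I}y_t\|\le\eta|I|$.*
2. *At every infoset, at most a $2\eta$ fraction of the periods in each epoch are bad.*

**Theorem 4.2.** *Let $\epsilon\in(0,1)$. Suppose the oracle returns exact counterfactual BRs, with ties broken by any rule that may depend on the past. With probability at least $0.99$, MPDO outputs an $\epsilon$-NE after*
$$T=\big(|A|\cdot\mathrm{poly}(W,\log|A|,1/\epsilon)\big)^H$$
*iterations, and its population never exceeds $\mathcal O(JK)=\mathrm{poly}(W,\log N,1/\epsilon)$ strategies.*

The proofs are in Appendices A.6 and A.7. Population size counts strategies, and each stored oracle answer is a complete policy.

**Corollary 4.3.** *Fix $\epsilon$. With probability at least $0.99$, a population of size $\mathrm{poly}(W,\log N)$ suffices to reach an $\epsilon$-NE*

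1. *in $N^{\mathcal O(\log W)}$ iterations on the games $\Gamma(R,n,B)$, using counterfactual BRs;*
2. *in $N^{\mathcal O(W)}$ iterations on every EFG, using ordinary BRs.*

*Proof.* For the first claim, $H=\log_2(W+1)$ and $|A|,W\le N$. For the second, apply Theorem 4.2 to the reduced normal form. Each player then has one infoset with at most $(N+1)^W$ actions, and the two notions of BR coincide. ∎

For small $\delta$, the populations in the first claim fit within the capacity in Theorem 3.4 once $N$ is large. On the same games and at the same capacity, changing the oracle therefore reduces the iteration count from exponential to quasi-polynomial. The second claim shows that the lower bound has the right form, up to the power of $W$ in the exponent. Table 1 summarizes the results.

**Table 1.** Worst-case bounds for fixed $\epsilon$ and $\delta$,  with arbitrary tie-breaking.

| Method | Oracle | Population | Iterations |
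|---|---|---|---|
| No pruning | ordinary | $\mathcal O(N)$ | at most $N$ |
| Any pruning | ordinary | at most $N^{1-\delta}$ | at least $N^{\Omega(W^{1/R^2})}$, which reaches $2^{N^{\Omega(1)}}$ |
| MPDO on the normal form | ordinary | $\mathrm{poly}(W,\log N)$ | $N^{\mathcal O(W)}$ |
| MPDO | counterfactual | $\mathrm{poly}(W,\log N)$ | $(\lvert A\rvert\,\mathrm{poly}(W,\log\lvert A\rvert))^H$ |

## 5. Conclusion

With ordinary best responses and arbitrary ties, the polynomial guarantee of extensive-form double oracle requires a population of size $N^{1-o(1)}$, even when the equilibrium is pure. Counterfactual best responses remove this obstacle in games of bounded depth.

Our lower bounds use ties, and they do not cover methods that obtain actions from outside the oracle. We leave open whether they extend to games with unique best responses, and whether the dependence on depth in Theorem 4.2 can be improved.

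## A. Proofs

### A.1 Proof of Lemma 3.1

The interval is always dyadic: its length is a power of two that divides its left endpoint. When $l\le j$, both players use the same name and their symbols match. A mismatch therefore implies $l>j$, so the right endpoint always exceeds $j$. Once the interval is $\{j\}$, it stays there, and $z_t$ announces the larger digit.

Consider a possible pattern of matches and mismatches for which the search does not end at $\{j\}$. We count two kinds of rounds.

*At most $Rn$ rounds have $l\le j$.* In such a round, the interval is one of the $n$ non-singleton dyadic subintervals of $[0,d)$ containing $j$. Each change of interval either lowers $r$, or preserves $r$ and raises $l$. Hence no interval is revisited. A visit to a non-singleton interval lasts at most $R$ rounds.

*At most $2Rn$ rounds are mismatches.* Divide the play into phases, each ending when the count is reset. Call a phase successful if it ends with $R$ matches. There are at most $L/R=Rn$ successful phases. The first phase is successful, since $l=0$. At most $Rn$ mismatches end a phase that directly follows a successful one.

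Every other mismatch ends a phase that directly follows a mismatch. That phase has an interval $[l-\lambda(l),l)$, whose left endpoint is divisible by $2\lambda(l)$. The new mismatch therefore at least doubles the interval's length. The length starts at its maximum $d$, no mismatch reduces it, and it is halved at most $Rn$ times. So there are at most $Rn$ mismatches of this second kind.

At least $L-3Rn$ rounds are consequently matches with $l>j$. The pattern determines $l$ in every round, and different rounds use different symbol positions. These matches thus prescribe $L-3Rn$ distinct independent uniform symbols. Summing over at most $2^L$ patterns bounds the failure probability by
$$2^LB^{-(L-3Rn)}=2^LD^{3-R}\le D^{4-R}.\qquad∎$$

### A.2 Proof of Lemma 3.2

Consider the play between $z$ and $y$. If $y$ resigns, then $z$ wins. Otherwise, let $(s,a)$ be the last move of $y$. Some $y'\in\mathcal Y$ reaches $s$ and plays $a$ there. By perfect recall, $y'$ also makes all of $y$'s earlier moves in this play. The game has no chance moves, so the play between $z$ and $y'$ is the same play. Hence $z$ wins it. ∎

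### A.3 Proof of Lemma 3.3

For a digit prefix $w$, let $t(w)$ be the smallest number with that prefix. At time $t$ we name all prefixes with $t(w)=t$, in order of increasing length.

For $\tau<t(w)$, let $q(\tau,w)$ be the probability that the search between $z_\tau$ and a counter strategy with prefix $w$ fails to end at their first differing digit. Here the names of $w$ and its prefixes are fixed, and the names of longer prefixes are independent and uniform. The first differing digit lies within $w$, and the search depends only on names. So $q(\tau,w)$ does not depend on the later digits.

We maintain the invariant
$$\Psi(w):=\sum_{\tau\in O_{t(w)}}q(\tau,w)\le|w|\,\mu\rho.$$
It holds for the empty prefix because $O_0=\emptyset$.

Let $w^-$ be $w$ without its last digit, and draw a uniform name for $w$. Each $\tau\in O_{t(w)}$ falls into one of two cases.

- If $\tau<t(w^-)$, then $\tau\in O_{t(w^-)}$, since a removed index cannot return. The expectation of $q(\tau,w)$ is $q(\tau,w^-)$.
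- If $t(w^-)\le\tau<t(w)$, the longest common prefix of $\tau$ and $w$ is $w^-$. By Lemma 3.1, the expectation of $q(\tau,w)$ is at most $\rho$.

Thus $\mathbb E\Psi(w)\le\Psi(w^-)+\mu\rho$. Choose a name for which $\Psi(w)$ is at most its expectation.

When $w$ is the full digit string of $t$, every $q(\tau,w)$ is zero or one, and their sum is at most $d\mu\rho<1$. All are zero, as required. ∎

### A.4 Proof of Theorem 3.4

By (1), we have $W<2D\le N^\delta$ and
$$m\le N^{1-\delta}\le D^{(R+3)(1-9/R)}\le D^{R-6}.$$
Set $\mu=D^{R-6}W$. Then $d\mu\rho<2d/D<1$.

Both players start with $z_0$, and the oracle answers $z_t$ for both in iteration $t$. Whenever a non-resigning sequence enters the population from $z_\tau$, tag it with $\tau$. It keeps this tag for as long as it stays in the population. Let $O_t$ be the set of tags present in $\Pi_t$.

A counter strategy or a reduced strategy has at most $W$ non-resigning actions, so $|O_t|\le\mu$. Only the oracle supplies new actions, so $O_{t+1}\subseteq O_t\cup\{t\}$. Choose the names by Lemma 3.3.

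For $t<D^d$, the strategy $z_t$ then wins against every $z_\tau$ with $\tau\in O_t$. By Lemma 3.2, it wins against every opposing pure strategy of $\mathbf G_t$, in either player's role. It therefore earns the maximum payoff $1$ against every mixture in $\mathbf G_t$. This proves both that $z_t$ is an exact BR and that every profile of $\mathbf G_t$ has exploitability $1$.

It remains to remove the oracle's dependence on earlier iterations. Call a pair of answers winning if each beats all opposing strategies of the restricted game. For a population $\Pi$, let $F(\Pi)$ be the largest $k\le D^d-1$ such that the oracle can guarantee $k$ consecutive winning pairs starting from $\Pi$, at capacity $\lfloor N^{1-\delta}\rfloor$. If $F(\Pi)>0$, some winning pair ensures $F(\Pi')\ge F(\Pi)-1$ for every possible next population $\Pi'$. Fix one such pair for each $\Pi$. We have shown that $F(\Pi_1)=D^d-1$, so this rule answers all iterations $t<D^d$. Later answers are irrelevant to the claim and may be any BRs.

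Finally, $D\ge N^{1/(R+3)}$ and $d=((W+1)/2)^{1/R^2}$, which gives the first estimate. If $B=2^R$, then $D=d^{R^2}$ and $N\le d^{R^2(R+3)}$. Hence $D^d\ge2^d\ge2^{N^c}$. ∎

### A.5 Proof of Theorem 3.5

Take $R=15$, $B=2^{15}$, $m=D^9$ and $S=2dm$. Before playing $\Gamma(R,n,B)$, each player privately chooses a seed in $\mathbb Z_S$, and both are told the sum. The game still has a pure NE. By (1), its number of sequences satisfies
$$N\le2S+4S^2D^{17}\le D^{36}.$$
Hence $m\ge N^{1/4}$.

For each sum, draw an independent uniform naming of all prefixes. As in Newman (1991), few namings suffice. By Lemma 3.1, the probability that a given pair $\tau<t$ is compared incorrectly for at least $2d$ sums is at most
$$\binom S{2d}\rho^{2d}\le(em\rho)^{2d}=(e/D^2)^{2d}<D^{-2d}.$$
There are fewer than $D^{2d}$ pairs. We can therefore fix the namings so that every pair has fewer than $2d$ incorrect sums.

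Let $z_{t,\sigma}$ choose seed $\sigma$, play $z_t$ with the naming of the observed sum, and resign at unreached infosets. Call $t$ its level. List these strategies by increasing level, followed by all other pure strategies. Both players start with $z_{0,0}$.

Suppose $t<D^d$ and all strategies obtained before iteration $t$ have level below $t$. Each opposing member of $\Pi_t$ rules out fewer than $2d$ seeds for level $t$. As $S=2dm$, some $z_{t,\sigma}$ wins against all these members. The proof of Lemma 3.2 applies unchanged, so $z_{t,\sigma}$ wins against all of $\mathbf G_t$.

Every profile of $\mathbf G_t$ thus has exploitability $1$, and the first BR in the list has level at most $t$. This completes the induction. Since $N\le D^{36}=d^{8100}$, we have $D^d\ge2^{N^{\Omega(1)}}$. ∎

### A.6 Proof of Lemma 4.1

**Part 1.** Freedman's inequality (1975) implies the following. Suppose a martingale starts at zero, has increments of absolute value at most $1$, and has total conditional variance at most $K$. Then, for $\theta\le1$, its final absolute value exceeds $\theta K$ with probability at most $2e^{-\theta^2K/3}$.

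Apply this with $\theta=\eta$ to each test and the history trials of each block. Apply it with $\theta=1$ to the numbers of successful history and guard trials, each of which has mean at most $K$. There are fewer than $2T$ blocks and at most $e^\Lambda$ tests per player. For large $C$, part 1 fails with probability at most $0.005$.

**Part 2.** Fix an infoset $s$ of depth $h$. Let $I$ and $I'$ be the left and right halves of a block, with common length $\ell$ satisfying $p_h\le\ell<u_{h-1}$. Write $I=(t_0,t_0+\ell]$ and $Z=\sum_{E\in\mathcal B(t_0)}\hat Y_E$.

*A small family of action sets.* For opposing reduced strategies $w_1,\dots,w_M$, define
$$Z_r=Z+\frac{2\ell}M\sum_{k\le r}w_k\qquad(0\le r\le M).$$
Given also actions $a_0,\dots,a_M\in A(s)$, define
$$U=\{a\in A(s):Q_{Z_r}(s,a)>Q_{Z_r}(s,a_r)\text{ for some }r\}.$$
Let $\mathcal F$ consist of all such sets, together with $A(s)$. This family is determined at time $t_0$, and $|\mathcal F|\le e^{4M\Lambda}$.

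There are $\ell/p_h$ period ends in $I$. Call $U$ *frequent* if $\beta_t(s)\in U$ at more than an $\eta/J$ fraction of them. Each answer is given before its guard trials are made. So the probability that a fixed $U$ is frequent, yet contains no action of a guard of $I$, is at most
$$(1-p_h/\ell)^{K(\eta/J)\ell/p_h}\le e^{-\eta K/J}.$$
Take a union bound over $\mathcal F$, blocks and infosets. For large $C$, with probability at least $0.995$, every frequent set contains a guard action. Assume this event and part 1.

*Approximating the queries in $I'$.* Spread the plays $y_{t_0+1},\dots,y_{t_0+2\ell}$ over consecutive unit intervals. Cut their union into $M$ equal pieces, and draw $w_k$ independently from the average strategy on piece $k$. For $t\in I'$, let $r(t)=\lfloor M(t-t_0)/(2\ell)\rfloor$.

By Hoeffding's inequality, a given test of $Z_{r(t)}$ differs from its mean by more than $\eta\ell/2$ with probability at most $2e^{-\eta^2M/8}$. Since $2\ell e^\Lambda e^{-\eta^2M/8}<1$, some choice of the $w_k$ avoids all these deviations. Rounding $t$ to a piece boundary costs at most $2\ell/M\le\eta\ell/2$. Part 1 also gives
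$$\Big\|Y_t-Z-\sum_{t_0<\tau\le t}y_\tau\Big\|\le2\eta\ell.$$
Together these bounds yield
$$\|Y_t-Z_{r(t)}\|\le3\eta\ell\qquad\text{for all }t\in I'.\tag{2}$$

For each $r$, choose $a_r$ to maximize $Q_{Z_r}(s,\cdot)$ among the guard actions of $I$, and let $U_I\in\mathcal F$ be the resulting set. If there are no guards, take $U_I=A(s)$. In either case $U_I$ contains no guard action, so it is not frequent.

Suppose a bad period ends at $t\in I'$. During that period, every guard action of $I$ lies in $P(s)$ with bonus at least $6\eta\ell$. Thus $\beta_t(s)$ exceeds each of them by more than $6\eta\ell$ under $Q_{Y_t}$. By (2), $\beta_t(s)\in U_I$.

*Counting bad periods.* An epoch has $\bar A/\eta$ periods. At most $|A|$ of them, and hence at most an $\eta$ fraction, end with an answer at $s$ that was not given at an earlier period end of the epoch.

Map every other bad period end $t$ to the latest earlier period end $t^-$ with the same answer. This map is injective. The smallest block containing both times has halves $I\ni t^-$ and $I'\ni t$, with $p_h\le|I|<u_{h-1}$. Hence $\beta_{t^-}(s)\in U_I$.

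For each block length, at most an $\eta/J$ fraction of the epoch's period ends can be such a $t^-$. There are at most $J$ lengths. These bad periods therefore make up at most a further $\eta$ fraction. ∎

### A.7 Proof of Theorem 4.2

Assume the conclusions of Lemma 4.1. Only $\mathcal O(J)$ blocks are stored at any time, which gives the population bound. The iteration bound follows from $g=\mathcal O(\eta^{-3}|A|\log|A|)$. It remains to bound exploitability.

Write $Q_t$ and $V_t$ for $Q_{Y_t}$ and $V_{Y_t}$. Passing from $Y_{t-1}$ to $Y_t$ adds $y_t$ and changes the representation of one block, of length $\lambda(t-1)$. Hence
$$\|Y_t-Y_{t-1}-y_t\|\le\xi_t:=2\eta\lambda(t-1),$$
with $\xi_1=0$. In particular, $|Q_t-Q_{t-1}|\le1+\xi_t$. Since $\sum_{t\le T}\lambda(t)=T(J/2+1)\le JT$, we have $\sum_t\xi_t\le2\eta JT$.

**Local regret.** Fix an infoset $s$ of depth $h$. Write $u=u_h$ and $p=p_h$, and define
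$$G_t(s)=\sum_a\pi_t(a|s)\big[Q_t(s,a)-Q_{t-1}(s,a)\big].$$
During a period $(t_0,t_1]$, the set $P(s)$ and the bonuses are fixed. For $t_0\le t\le t_1$, put
$$X_t=\max_{a\in P(s)}\big[Q_t(s,a)+b(s,a)\big],\qquad \Phi_t=\frac u\eta\ln\sum_{a\in P(s)}e^{\eta[Q_t(s,a)+b(s,a)]/u}.$$
Then $0\le\Phi_t-X_t\le(u/\eta)\ln|A|\le\eta p$.

Over one step, split the change in $Q$ into a part bounded in absolute value by $u$ and a part bounded by $\sum\xi_t$. Hoeffding's lemma, applied to the first part, shows that $\Phi$ increases by at most $\eta u/2+\sum(G_t(s)+2\xi_t)$. Summing over the period gives
$$X_{t_1}-X_{t_0}\le2\eta p+\sum_{t_0<t\le t_1}\big(G_t(s)+2\xi_t\big).\tag{3}$$

Let $X^+=\max\{X_{t_1},V_{t_1}(s)\}$. If the period is not bad, then $X^+=X_{t_1}$. If it is bad, we use the fact that $P(s)$ contains a maximizer of $Q_{t_0}(s,\cdot)$. This gives
$$X^+\le X_{t_1}+2p+2\sum_{t_0<t\le t_1}\xi_t.$$
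The next period starts with a value of $X$ that is at most $X^+ +6\eta\lambda(t_1)$, because its only new block has length $\lambda(t_1)$. At the start of an epoch, $X=V(s)$.

Sum (3) over an epoch $E$, and use that at most a $2\eta$ fraction of its periods are bad. We obtain
$$\sum_{t\in E}\big[V_t(s)-V_{t-1}(s)-G_t(s)\big]\le\sum_{t\in E}\gamma_t,\qquad\gamma_t:=6\eta+4\xi_t+6\eta\lambda(t).\tag{4}$$
Note that $\sum_{t\le T}\gamma_t\le20\eta JT$.

**Global regret.** Let $x_t(s)$ be the probability that the player's own actions under $\pi_t$ lead to $s$. Telescoping over the player's infosets gives, for every $Y$,
$$V_Y(\varnothing)-v_i(\pi_t,Y)=\sum_sx_t(s)\Big[V_Y(s)-\sum_a\pi_t(a|s)Q_Y(s,a)\Big].$$
Subtract this identity at $Y_{t-1}$ from the identity at $Y_t$, and sum over $t$:
$$V_T(\varnothing)\le\sum_t\big[v_i(\pi_t,y_t)+\xi_t\big]+\sum_s\sum_tx_t(s)\big[V_t(s)-V_{t-1}(s)-G_t(s)\big].$$

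For $s$ of depth $h$, the weight $x_t(s)$ depends only on choices at smaller depths. Those choices are constant during each epoch of depth $h$, so (4) may be multiplied by this weight. Since $\sum_sx_t(s)\le W$,
$$V_T(\varnothing)\le\sum_tv_i(\pi_t,y_t)+22\eta WJT.$$

The two players' payoffs sum to $1$ in every iteration. The total weight of each $Y_T$ is within $\eta T$ of $T$, so normalizing by that weight instead of $T$ changes each BR value by at most $\eta$. The output therefore has exploitability at most $44\eta WJ+2\eta\le\epsilon$. ∎

## B. Initialization by a Best Response to Uniform Play

RMDO starts from BRs to the uniform strategy. To cover this initialization, precede $\Gamma(R,n,B)$ by a simultaneous move with six actions: *enter*, *trap* and four copies of *bait*. If both players enter, they play $\Gamma$. Otherwise enter beats trap, trap beats bait, and all remaining pairs draw.

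Against uniform play, trap earns $4.5/6$, enter earns at most $4/6$, and bait earns $2.5/6$. The initial BR is therefore trap, which the oracle completes by resigning at unreached infosets. Counter strategies enter and so beat trap, and the proof of Theorem 3.4 applies as before. Entering, never resigning and announcing $D-1$ is a pure equilibrium. The modification increases $N$ by $12$ and $W$ by one.
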